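# THE INDEX SET IN THE ERROR BOUND FOR PERTURBATION OF LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A linear program is often regularized by adding $\epsilon\sum_j h(x_j)$ to its cost, where $h$ is strictly convex and continuously differentiable, with infinite slope at zero. Tseng bounded the resulting error in terms of an unspecified set $K$ of variables that vanish as fast as in a one-dimensional problem. He left open whether $K$ can depend on $\epsilon$ when all variables share the same $h$. We ask which variables can be kept in $K$ for all small $\epsilon$. Under Tseng's hypotheses, with the right-hand side exact or perturbed within an explicit tolerance, the functions $h$ fall into three classes. In the first, every variable that vanishes in the limit can be kept. In the second, the variables that can be kept form a set that is independent of $h$ and is given by one auxiliary linear program. For each $h$ in the third, there is a program with two equations in which no variable can be kept. We deduce a necessary and sufficient condition on $h$ for a fixed $K$ to exist in every such program. The condition fails for $h(\xi)=\sum_k\exp(-k!\,\xi)$, which settles Tseng's question. For an exact right-hand side, we also identify the possible cluster points of the reduced costs and show that a single $h$ attains them all.

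## 1 Introduction

Let $c\in\Re^n$, $A\in\Re^{m\times n}$ and $b\in\Re^m$. We study the linear program (P),

$$\text{minimize } c^Tx\quad\text{subject to } Ax\le b,\ x\ge0,$$

and its perturbation (P$^\epsilon$),

$$\text{minimize } c^Tx+\epsilon\sum_{j=1}^n h(x_j)\quad\text{subject to } Ax\le b^\epsilon,\ x\ge0,$$

where $\Delta^\epsilon:=\|b^\epsilon-b\|\to0$ as $\epsilon\downarrow0$. Equations are written as pairs of inequalities.

The function $h$ is a *kernel*: it is strictly convex and continuously differentiable on $(0,\infty)$, with $h'(\xi)\to-\infty$ as $\xi\downarrow0$ and $h(0):=\lim_{\xi\downarrow0}h(\xi)\le\infty$. The usual examples are $-\ln\xi$ and $\xi\ln\xi$. The function

$$g(t):=(h')^{-1}(-t)$$

is defined for large $t$, is continuous, and decreases strictly to zero. Every function with these properties comes from a kernel. The minimizer of $\rho\xi+\epsilon h(\xi)$ is $g(\rho/\epsilon)$, so $g$ gives the rate of convergence in one dimension.

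Let $S$ be the solution set of (P), let $J:=\{j: x_j>0\text{ for some }x\in S\}$, and let $N:=\{1,\dots,n\}\setminus J$. We work under the hypotheses of Tseng [Tse99]:

**(A)** (P) has a feasible point $\hat x>0$. The function $\sum_{j\in J}h(x_j)$ attains its minimum over $S$ at a point $x^*$. For small $\epsilon$, (P$^\epsilon$) has a solution $x^\epsilon$, which stays bounded as $\epsilon\to0$.

The infinite slope of $h$ forces $x^*_J>0$. By [Tse99, Propositions 1 and 2], (A) implies that $x^\epsilon\to x^*$ and that there are $\rho,\tau>0$ such that, for each small $\epsilon$, some $K\subseteq N$ satisfies

$$x^\epsilon_j\le g(\rho/\epsilon)\ \ \forall j\in K,\qquad \sum_{j\in J}\phi(x^\epsilon_j,x^*_j)+\|x^\epsilon_{N\setminus K}\|\le\tau\left(\Delta^\epsilon+\|x^\epsilon_K\|\right),\tag{1}$$

where $\phi(\xi,\psi):=(\xi-\psi)(h'(\xi)-h'(\psi))$. [The result is stated there for an arbitrary sequence of parameters, which is equivalent.] Tseng allowed a different kernel for each variable. Using two kernels that alternate in dominance, he showed that $K$ may have to change with $\epsilon$, and he asked whether this can happen with identical kernels.

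The bound (1) does not say which variables are in $K$. Our aim is to determine the set

$$\Pi:=\{j\in N:\ \text{for some }\rho>0,\ x_j^\epsilon\le g(\rho/\epsilon)\text{ for all small }\epsilon\}$$

of variables that can stay there. In terms of the reduced costs $s^\epsilon_j:=-\epsilon h'(x^\epsilon_j)$, we have $j\in\Pi$ if and only if $\liminf_{\epsilon\to0}s_j^\epsilon>0$.

The closest other work therefore concerns dual paths. For the logarithm [McL80, Meg89] and the entropy [CoS94], with $b^\epsilon=b$, the vector $s^\epsilon$ has a limit that is positive on $N$, so $\Pi=N$. Sufficient conditions for dual convergence with other kernels are given in [ACH97, Com99, IuM00, CFIM07]. We make no assumption that ensures dual convergence. Oscillating paths are known for specially constructed convex data [GGK05, BoP22]. In our constructions the program is linear, and in Section 4 the kernel is given in advance.

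Our answer involves three conditions on the kernel:

$$\limsup_{\xi\downarrow0}\frac{h'(\xi)}{h'(2\xi)}<\infty,\tag{C1}$$

$$\limsup_{t\to\infty}\frac{g(t)}{g(2t)}<\infty,\tag{C2}$$

$$\lim_{\eta\downarrow0}\ \liminf_{t\to\infty}\frac{g(\eta t)-g(t)}{g(t)-g(2t)}=\infty.\tag{C3}$$

As we show below, (C1) implies (C3). With $w_R(t):=g(t/R)-g(Rt)$, the tolerance on the right-hand side is:

**(T)** There is an $R>1$ such that $\Delta^\epsilon\le R\,w_R(1/\epsilon)$ for all small $\epsilon$.

This includes the case $b^\epsilon=b$. The dual of (P) is to maximize $-b^T\lambda$ subject to $\lambda\ge0$ and $c+A^T\lambda\ge0$. Define

$$D:=\{c+A^T\lambda:\lambda\text{ is dual optimal}\},\qquad F:=\arg\max_{s\in D}\sum_j s_j,$$

$$K^*:=\{j:s_j>0\text{ for some }s\in F\}.$$

The set $K^*$ does not involve $h$. Under (A) and (T) we prove the following.

- If (C1) holds, then $\Pi=N$. If (C3) holds and (C1) fails, then $\Pi=K^*$ (Proposition 1).
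- If (C3) fails, then $\Pi\subseteq K^*$. Moreover, there are programs with $\Pi=\emptyset$ that need arbitrarily many different sets $K$ (Propositions 1 and 2).
- Every program admits a fixed $K$ in (1) if and only if either (C1) holds or both (C2) and (C3) hold. For equality-constrained programs, the exact condition is (C3) (Proposition 3).

For $b^\epsilon=b$, we also find the largest set that is contained in $\Pi$ whatever the kernel (Proposition 4).

Throughout, $\|\cdot\|$ is the Euclidean norm, $e$ is a vector of ones, and $e^i$ is the $i$th unit vector. We write $x_K$ for $(x_j)_{j\in K}$ and $\operatorname{supp}s$ for $\{j:s_j\ne0\}$. In all our examples $c>0$ and $S=\{0\}$. The existence and boundedness of $x^\epsilon$ then follow because $h$ has an affine minorant.

## 2 Reduced Costs of Perturbed Problem

In this section we show that a cluster point of $s^\epsilon$ nearly maximizes $s\mapsto s^Tx^\epsilon$ over $D$.

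If $\lambda$ is dual optimal and $s=c+A^T\lambda$, then

$$c^Tx-c^Tx^*=s^Tx+\lambda^T(b-Ax)\qquad\forall x\in\Re^n.$$

Taking $x=x^*$ shows that $s_J=0$, and taking $x=\hat x$ shows that $D$ is bounded. Thus $D$ is a polytope. By the strict complementarity theorem [GoT56], there is an $\tilde s\in D$ with $\tilde s_N>0$. Since $F$ is convex, there is an $\bar s\in F$ with $\operatorname{supp}\bar s=K^*$. We fix these two vectors. Note that $K^*\subseteq N$, and that $K^*\ne\emptyset$ whenever $N\neq\emptyset$.

**Lemma 1** *Assume (A). Then $x^\epsilon>0$ for small $\epsilon$, and $s^\epsilon$ is bounded as $\epsilon\to0$. Every sequence of parameters tending to zero has a subsequence $\Upsilon$ along which $s^\epsilon$ converges to some $s^0\in D$ and such that, for each $s\in D$, there is a constant $C$ with*

$$(s-s^0)^Tx^\epsilon\le C\Delta^\epsilon\qquad\forall\epsilon\in\Upsilon.\tag{2}$$

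**Proof.** By Hoffman's bound [Hof52], (P$^\epsilon$) has a feasible point $y^\epsilon$ with $\|y^\epsilon-\hat x\|=O(\Delta^\epsilon)$. Hence $y^\epsilon>0$ for small $\epsilon$. If $x^\epsilon$ had a zero component, the objective would either be infinite at $x^\epsilon$ or have slope $-\infty$ towards $y^\epsilon$. So $x^\epsilon>0$, and the optimality conditions give

$$s^\epsilon=c+A^T\lambda^\epsilon,\qquad\lambda^\epsilon\ge0,\qquad(\lambda^\epsilon)^T(b^\epsilon-Ax^\epsilon)=0.\tag{3}$$

It follows that $(s^\epsilon)^T(y^\epsilon-x^\epsilon)\le c^T(y^\epsilon-x^\epsilon)$, and the right side is bounded. For $j\in J$ we have $s^\epsilon_j\to0$. For $j\in N$ we have $s^\epsilon_j>0$ for small $\epsilon$, and $y_j^\epsilon-x_j^\epsilon\to\hat x_j>0$. Therefore $s^\epsilon$ is bounded.

Choose $\Upsilon$ so that $s^\epsilon\to s^0$ and the set $I$ of rows active at $x^\epsilon$ is constant. A finitely generated cone is closed, so $s^0=c+A^T\lambda^0$ for some $\lambda^0\ge0$ supported in $I$. The rows in $I$ are active at $x^*$, and $s^0\ge0$ with $s^0_J=0$. Thus $\lambda^0$ is dual optimal.

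If $s=c+A^T\lambda$ with $\lambda$ dual optimal, then $b^T\lambda=b^T\lambda^0$, and

$$(s-s^0)^Tx^\epsilon=\lambda^TAx^\epsilon-(\lambda^0)^Tb^\epsilon\le(\lambda-\lambda^0)^T(b^\epsilon-b).$$

This gives (2). ∎

## 3 Variables That Stay in the Index Set

We first record what (C1) and (C3) say about $g$, and then determine $\Pi$.

**Lemma 2**

*(a) If (C1) holds, then $\lim_{\eta\downarrow0}\liminf_{t\to\infty}g(\eta t)/g(t)=\infty$. In particular, (C3) holds.*

*(b) If (C3) holds, then $\lim_{\eta\downarrow0}\liminf_{t\to\infty}(g(\eta t)-g(t))/w_R(t)=\infty$ for every $R>1$.*

*(c) If (C1) fails, there are $t_k\to\infty$ such that $g(ut_k)/g(t_k)\to1$ for every $u>0$.*

**Proof.** (a) Suppose $|h'(\xi)|\le C|h'(2\xi)|$ for small $\xi$. Taking $\xi=g(t)$ gives $g(t/C)\ge2g(t)$ for large $t$. Iterating proves the first assertion. The quotient in (C3) is at least $g(\eta t)/g(t)-1$, so (C3) follows.

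(b) Fix $M>0$ and an integer $q$ with $2^q\ge R^2$. By (C3), there is an $\eta\in(0,1)$ such that

$$q(M+1)\,(g(v)-g(2v))\le g(\eta v)-g(v)\qquad\text{for all large }v.$$

Put $u=t/R$ and average this over $v=u,2u,\dots,2^{q-1}u$. Each right side is at most $g(\eta u)-g(2^qu)$, so

$$(M+1)\,(g(u)-g(2^qu))\le g(\eta u)-g(2^qu).$$

Hence $Mw_R(t)\le g(\eta u)-g(u)\le g(\eta t/R)-g(t)$ for all large $t$.

(c) Choose $\xi_k\to0$ with $|h'(\xi_k)|\ge k^{2k}v_k$, where $v_k:=|h'(2\xi_k)|\to\infty$. On $[v_k,k^{2k}v_k]$ the function $g$ falls by a factor of at most $2$. Divide this interval into $k$ intervals of the form $[t/k,kt]$. On one of them, with $t=t_k$ say, $g$ falls by a factor of at most $2^{1/k}$. ∎

**Proposition 1** *Assume (A) and (T).*

*(a) If (C1) holds, then $\Pi=N$.*

*(b) If (C3) holds, then $\Pi\supseteq K^*$.*

*(c) If (C1) fails, then $\Pi\subseteq K^*$.*

**Proof.** Write $t=1/\epsilon$, so that $x_i^\epsilon=g(ts_i^\epsilon)$ for $i\in N$.

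For (a) and (b), suppose $j\in N\setminus\Pi$. Take $\Upsilon$ and $s^0$ as in Lemma 1 with $s_j^0=0$. Enlarge the constant $R$ in (T) and discard finitely many terms, so that along $\Upsilon$ we have $s_i^\epsilon\le R$ for all $i$, and $s_i^\epsilon\ge1/R$ whenever $s_i^0>0$. If $d=s-s^0$ with $s\in D$, then $d_J=0$ and

$$d_i<0\ \Longrightarrow\ s_i^0>0\ \Longrightarrow\ x_i^\epsilon\le g(t/R).\tag{4}$$

Since $s_j^\epsilon\to0$, we also have, for every $\eta>0$,

$$x_j^\epsilon\ge g(\eta t)\qquad\text{for all small }\epsilon\in\Upsilon.\tag{5}$$

(a) Let $d=\tilde s-s^0$, so that $d_j>0$. By (T), $\Delta^\epsilon\le Rg(t/R)$. Hence (2) and (4) give $x_j^\epsilon=O(g(t/R))$ along $\Upsilon$. Together with (5), this contradicts Lemma 2(a).

(b) Suppose also that $j\in K^*$, and let $d=\bar s-s^0$. Then $d_j>0$, and $e^Td\ge0$ because $\bar s\in F$. The latter inequality lets us subtract a common value from the components of $x^\epsilon_N$. Put $z_i:=x_i^\epsilon-g(Rt)\ge0$ for $i\in N$. By (2) and (T),

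$$\sum_{i\in N}d_iz_i=d^Tx^\epsilon-g(Rt)\,e^Td\le CR\,w_R(t).$$

By (4), $z_i\le w_R(t)$ whenever $d_i<0$. Therefore $z_j=O(w_R(t))$ along $\Upsilon$. But (5) gives $z_j\ge g(\eta t)-g(t)$ eventually, for every $\eta>0$. This contradicts Lemma 2(b).

(c) Apply Lemma 1 to the parameters $\epsilon=1/t_k$, with $t_k$ from Lemma 2(c), and let $d=\bar s-s^0$. By (T), $\Delta^\epsilon/g(t_k)\to0$. If $s_i^0>0$, then $x_i^\epsilon/g(t_k)\to1$. If $i\in N$ and $s_i^0=0$, then $d_i\ge0$, and $x_i^\epsilon\ge g(t_k)$ for large $k$.

Dividing (2) by $g(t_k)$ and passing to the limit now gives $e^Td\le0$. Thus $s^0\in F$, and $\Pi\subseteq\operatorname{supp}s^0\subseteq K^*$. ∎

The set $K^*$ has a primal description. Replace the bounds $x\ge0$ in (P) by $x\ge\delta e$. This adds $\delta e^Ts$ to the dual objective, so for small $\delta>0$ the optimal reduced costs are exactly the elements of $F$ [MaR79]. By strict complementarity, *$K^*$ consists of the variables that equal $\delta$ at every solution of the shifted program.* It can be smaller than $N$. For the program

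$$\text{minimize } x_1+2x_2\quad\text{subject to } -x_1+2x_2\le0,\ x\ge0,\tag{6}$$

we have $N=\{1,2\}$, $D=\{(1-\lambda,2+2\lambda):0\le\lambda\le1\}$ and $K^*=\{2\}$. Thus (C1) is also necessary for $\Pi=N$ to hold in every program.

For the logarithm, (T) says that $\Delta^\epsilon=O(\epsilon)$. For the entropy, it says that $\Delta^\epsilon=O(\exp(-\rho/\epsilon))$ for some $\rho>0$. The tolerance in parts (a) and (b) cannot be enlarged for any kernel. To see this, minimize $x_1+x_2$ subject to $x_1-x_2=\delta^\epsilon$ and $x\ge0$, where $0\le\delta^\epsilon\to0$. Here $K^*=\{1,2\}$ and $s_1^\epsilon+s_2^\epsilon=2$. If $1\in\Pi$, then $\delta^\epsilon\le g(\rho/\epsilon)-g(2/\epsilon)$ for some $\rho>0$ and all small $\epsilon$, which implies (T).

Proposition 1 covers cases in which $s^\epsilon$ has no limit. For example, $h'(\xi)=-(2+\sin\ln\xi)/\xi$ satisfies (C1). If we minimize $x_1+x_2$ subject to $x_1=2x_2$ and $x\geq 0$, the ratio $s_1^\epsilon/s_2^\epsilon=h'(2x_2^\epsilon)/h'(x_2^\epsilon)$ is a nonconstant periodic function of $\ln x_2^\epsilon$.

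## 4 Programs in Which No Variable Stays

In this section we show that the conclusion of Proposition 1(b) fails for *every* kernel that violates (C3). The first step is to find rescalings of $g$ that have a finite limiting drop to the left and grow little in total drop over a prescribed range to the right. The maximization in the proof is the device of Pólya peaks (see [BGT87, Chapter 2]).

**Lemma 3** *Suppose (C3) fails, and let $L$ be a positive integer. Then there are $t_k\to\infty$, $\nu_k>0$, and a nondecreasing function $\beta$ on the integers, such that*

$$\lim_{i\to-\infty}\beta(i)=0,\qquad\beta(0)=1,\qquad\beta(L)\le2,$$

*and, for all integers $i$ and $l$,*

$$\frac{g(2^lt_k)-g(2^it_k)}{\nu_k}\to\beta(i)-\beta(l).\tag{7}$$

**Proof.** The inner limit in (C3) is nondecreasing as $\eta\downarrow0$, so it stays below some $M<\infty$. We can therefore choose $v_k$, with $2^{-k}v_k\to\infty$, such that the numbers

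$$\alpha_k(i):=g(2^iv_k)-g(2^{i+1}v_k),\qquad i\ge-k,$$

satisfy $\sum_{i=-k}^{-1}\alpha_k(i)\le M\alpha_k(0)$.

Fix $q>1$ with $q^L<2$. Let $i_k$ maximize $q^{-i}\alpha_k(i)$ over $i\ge0$. The maximum exists because $\alpha_k(i)\to0$ as $i\to\infty$. Put

$$t_k:=2^{i_k}v_k,\qquad\nu_k:=\alpha_k(i_k),\qquad p_k(l):=\alpha_k(i_k+l)/\nu_k\quad(l\ge-k-i_k).$$

Then $p_k(0)=1$, and $p_k(l)\le q^l$ for $l\ge-i_k$. The terms with $l<-i_k$ sum to at most $Mp_k(-i_k)\le M$.

Pass to a diagonal subsequence along which $p_k(l)\to p(l)$ for every integer $l$, and let $\beta(i):=\sum_{l<i}p(l)$. By Fatou's lemma, $\beta(i)\le M+q^i/(q-1)$ for $i\ge0$. In particular the series converges, so $\beta(i)\to0$ as $i\to-\infty$. Also $\beta(1)\ge1$, and (7) holds by telescoping.

Some $i_0\ge1$ satisfies $\beta(i_0+L)\le2\beta(i_0)$. Otherwise $\beta(1+lL)\ge2^l$ for all $l\geq 0$, which is impossible because $q^L<2$. Now replace $t_k$, $\nu_k$ and $\beta$ by $2^{i_0}t_k$, $\beta(i_0)\nu_k$ and $\beta(i_0+\cdot)/\beta(i_0)$. ∎

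**Proposition 2** *Suppose (C3) fails, and let $r\ge3$ be an integer. There is a program satisfying (A), with $b^\epsilon=b=0$, whose constraints are $x\ge0$ and $r-1$ equations, such that:*

*(a) $D$ is a simplex with $r$ vertices, and no index lies in the support of more than two of them.*

*(b) Every vertex of $D$ is a cluster point of $s^\epsilon$ as $\epsilon\to0$.*

*Consequently $\Pi=\emptyset$ and, for any $\rho,\tau>0$, at least $r/2$ different sets $K$ are needed to satisfy (1) for all small $\epsilon$.*

**Proof.** Let $Q:=8r+1$ and $\delta:=1/(4r^2Q^r)$. We choose integers $0=a_1<a_2<\dots<a_{r+1}$ recursively. Given $a_i$, let $\beta_i$ be supplied by Lemma 3 with $L=a_i+r$. Then take $a_{i+1}>a_i$ so large that

$$\beta_i(a_i-a_{i+1}+r)\le\delta.\tag{8}$$

Put $u_i:=2^{-a_i}$. Form a matrix with $r$ rows from $r$ blocks of columns, where block $i$ consists of

- $Q^i/u_i$ copies of $u_i(e^i+re^l)$, for each $l\ne i$;
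- $Q^i/u_{i+1}$ copies of $u_{i+1}e^i$.

The columns of block $i$ sum to $rQ^ie$. Thus all rows have the same sum within each block.

Denote the rows by $y^1,\dots,y^r\in\Re^n$, and let $c>0$ be their average. The program is

$$\text{minimize } c^Tx\quad\text{subject to } (y^1)^Tx=\dots=(y^r)^Tx,\ x\ge0.$$

The point $e$ is feasible and $S=\{0\}$, so (A) holds. Since $b=0$, the set $D$ consists of the nonnegative vectors in the affine hull of the $y^i$. The columns $u_{i+1}e^i$ show that this is the simplex with vertices $y^1,\dots,y^r$. Each column has at most two nonzero entries, which proves (a).

To prove (b), fix $i$. Let $t_k,\nu_k$ be the sequences associated with $\beta_i$, and take $\epsilon=u_i/t_k$. Along a subsequence, $s^\epsilon\to s^0=\sum_l\theta_ly^l$, where $\theta\ge0$ and $e^T\theta=1$. Let $\eta$ be a power of $2$ smaller than $u_{r+1}$ and than every positive component of $s^0$. Define

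$$G(u):=g(u/\epsilon),\qquad\bar x_j:=G(\max\{y_j^i,\eta\}).$$

Since $x_j^\epsilon=G(s_j^\epsilon)$ and $G$ is decreasing, we have $(s_j^0-y_j^i)(x_j^\epsilon-\bar x_j)\le0$ for all $j$ and all large $k$. Feasibility of $x^\epsilon$ gives $(s^0-y^i)^Tx^\epsilon=0$. Hence

$$0\le(s^0-y^i)^T\bar x=\sum_{l\ne i}\theta_l\,(y^l-y^i)^T\bar x.\tag{9}$$

We now estimate $(y^l-y^i)^T\bar x$ for $l\ne i$, one block at a time. Block $i$ contributes exactly

$$-Q^i\,\big(G(u_{i+1})-G(u_i)\big).$$

In a block $p\ne i$, we may subtract $G(\eta)$ from every $\bar x_j$, because the row sums agree. Only the copies of $u_p(e^p+re^i)$ then contribute, and on these $0\le y_j^i-y_j^l\le ru_p$. Since $r\le2^r$, block $p$ contributes at most

$$rQ^p\,\big(G(\eta)-G(2^ru_p)\big).$$

By (7) and (8),

$$\frac{G(u_{i+1})-G(u_i)}{\nu_k}\to1-\beta_i(a_i-a_{i+1})\ge\frac34.$$

Similarly, the limit of $(G(\eta)-G(2^ru_p))/\nu_k$ is at most $\beta_i(a_i-a_p+r)$. This is at most $2$ for $p<i$, by the choice of $L$, and at most $\delta$ for $p>i$, by (8). Therefore

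$$\limsup_{k\to\infty}\frac{(y^l-y^i)^T\bar x}{Q^i\nu_k}\le-\frac34+\frac{2r}{Q-1}+r^2Q^r\delta=-\frac14.$$

Now (9) forces $\theta_l=0$ for all $l\ne i$. So $s^0=y^i$, which proves (b).

By (a) and (b), each component of $s^\epsilon$ has zero as a cluster value, so $\Pi=\emptyset$. Any $K$ satisfying (1) is nonempty, because $\Delta^\epsilon=0$ and $x^\epsilon>0$. The first inequality in (1) says that $s_j^\epsilon\ge\rho$ on $K$, so $K\subseteq\operatorname{supp}y^i$ when $s^\epsilon$ is close to $y^i$. One set $K$ can therefore serve at most two vertices. ∎

Taking $r=3$ gives a program with two equations in which every variable tends to zero, yet every variable exceeds $g(\rho/\epsilon)$ for arbitrarily small $\epsilon$, whatever $\rho>0$ is chosen. The number of variables in this program depends on $h$.

## 5 An Error Bound with a Fixed Index Set

Call $K\subseteq N$ a *fixed index set* if there are $\rho,\tau>0$ such that (1) holds with this $K$ for all small $\epsilon$. We now characterize the kernels for which such a set always exists.

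**Proposition 3** *Let $h$ be a kernel, and consider programs and right-hand sides satisfying (A) and (T).*

*(a) All of them have a fixed index set if and only if either (C1) holds or both (C2) and (C3) hold. One can take $K=N$ in the first case and $K=K^*$ in the second.*

*(b) All of those whose constraints, apart from $x\ge0$, are equations have a fixed index set if and only if (C3) holds. One can then take $K=K^*$.*

*Both conditions remain necessary when only $b^\epsilon=b$ is allowed.*

**Proof.** Tseng's bound (1), with its varying $K$, implies that for some $\rho>0$,

$$\sum_{j\in J}\phi(x_j^\epsilon,x_j^*)=O(\Delta^\epsilon+\|x_N^\epsilon\|),\qquad\|x_N^\epsilon\|=O(\Delta^\epsilon+g(\rho/\epsilon)).\tag{10}$$

By the first estimate, $K$ is a fixed index set if and only if

$$K\subseteq\Pi\qquad\text{and}\qquad\|x_N^\epsilon\|=O(\Delta^\epsilon+\|x_K^\epsilon\|).\tag{11}$$

We first prove sufficiency, and may assume $N\ne\emptyset$. Under (C1), Proposition 1(a) gives (11) for $K=N$. Under (C3), Proposition 1(b) gives $K^*\subseteq\Pi$, so only the estimate in (11) remains to be checked for $K=K^*$.

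Suppose (C2) holds, and take $j\in K^*$. By Lemma 1, $x_j^\epsilon\ge g(R/\epsilon)$ for some constant $R$. By (C2), $g(\rho/\epsilon)=O(g(R/\epsilon))$. The second estimate in (10) now gives (11).

Suppose instead that the constraints are equations, so that $Ax^\epsilon=b^\epsilon$. Let $\tilde\lambda$ and $\bar\lambda$ be dual solutions corresponding to $\tilde s$ and $\bar s$. Then

$$\tilde s^Tx^\epsilon=\bar s^Tx^\epsilon+(\tilde\lambda-\bar\lambda)^T(b^\epsilon-b).$$

Since $\operatorname{supp}\tilde s=N$ and $\operatorname{supp}\bar s=K^*$, this gives (11).

We now prove necessity. If (C3) fails, Proposition 2 supplies an equality-constrained program with no fixed index set. For part (a), it remains to treat the case in which (C1) and (C2) both fail.

Consider (6) with $b^\epsilon=b$. By Proposition 1(c), $\Pi\subseteq\{2\}$. A fixed index set would therefore give $x_1^\epsilon=O(x_2^\epsilon)$. But (3) gives $s_1^\epsilon\le1$ and $s_2^\epsilon\ge2$, so

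$$\frac{x_1^\epsilon}{x_2^\epsilon}\ge\frac{g(1/\epsilon)}{g(2/\epsilon)}.$$

The right side is unbounded because (C2) fails. ∎

A convenient sufficient condition for (C3) is that $\ln(-h')$ be convex near zero. Its inverse $\sigma\mapsto g(\exp\sigma)$ is then convex, which gives $g(2^{-k}t)-g(t)\ge k\,(g(t)-g(2t))$ for large $t$.

Each of the cases distinguished above occurs. The kernels $-\ln\xi$, $\xi\ln\xi$, $1/\xi$ and $-\sqrt\xi$ satisfy (C1). The kernel $\exp(1/\xi)$ violates (C1), but it satisfies (C3) by log-convexity and (C2) because $g(t)\sim1/\ln t$.

Next, let

$$h(\xi)=\sum_{k\ge1}\exp(-k!\,\xi).\tag{12}$$

This kernel is real-analytic. It satisfies (C3), since $-h'$ is a sum of log-convex functions. Put $\xi_k:=3\ln k/(k+1)!$. For large $k$,

$$|h'(1/k!)|\ge\frac{k!}{3},\qquad|h'(\xi_k)|\le\sum_{i\le k}i!+(k+1)!\sum_{l\ge1}l\,k^{-3l}\le3\,k!.$$

Hence $g(k!/3)/g(3\,k!)\ge(k+1)/(3\ln k)$, so (C2) fails. Between $\xi_k$ and $1/(k+1)!$, the argument shrinks by the factor $3\ln k$ while $|h'|$ grows by a factor of at least $(k+1)/9$. Condition (C1) would allow only a power of $\ln k$, so it fails too. Thus *for the kernel (12) and the two-variable program (6), the set $K$ must depend on $\epsilon$.* This answers the question at the end of [Tse99].

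Finally, let

$$g(t)=\sum_{k\ge1}2^{-k}\exp(-t/k!).\tag{13}$$

At $t=k!$ we have $g(t)-g(2t)\ge2^{-k}/5$ and $g(\eta t)\le2^{2-k}+\exp(-\eta k(k-1))$. The inner limit in (C3) is therefore at most $20$ for every $\eta$, so (C3) fails.

Under (A) and (T), the results so far can be summarized as follows.

| Conditions | Example | $\Pi$ | Fixed $K$ for all programs | Fixed $K$ for all equality-constrained programs |
|---|---|---|---|---|
| (C1) | $-\ln\xi$, $\xi\ln\xi$ | $N$ | yes | yes |
| (C2) and (C3), not (C1) | $\exp(1/\xi)$ | $K^*$ | yes | yes |
| (C3) only | (12) | $K^*$ | no | yes |
| not (C3) | (13) | a subset of $K^*$, sometimes empty | no | no |

## 6 Cluster Points for an Arbitrary Kernel

We now fix the program and ask what holds for every kernel. For $s\in D$ and $1\le k\le|N|$, let $\sigma_k(s)$ be the sum of the $k$ smallest components of $s_N$. Call $s\in D$ *undominated* if no $s'\in D$ satisfies $\sigma_k(s')\ge\sigma_k(s)$ for all $k$, with strict inequality for some $k$. Let $E$ be the set of undominated points, and let

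$$K_0:=\{j:s_j>0\text{ for all }s\in E\}.$$

In multicriteria optimization such points are called equitably efficient [KoO99]. The first step of the proof below is a form of their known description by ordered weights.

**Proposition 4** *Let $b^\epsilon=b$.*

*(a) For every kernel and every program satisfying (A), all cluster points of $s^\epsilon$ lie in $E$. Hence $\Pi\supseteq K_0$.*

*(b) There is a single kernel such that, for every program satisfying (A) with this kernel, the set of cluster points of $s^\epsilon$ equals $E$. Hence $\Pi=K_0$.*

**Proof.** We may assume $p:=|N|\ge1$. We first claim that $s\in D$ is undominated if and only if there is a vector $z>0$, indexed by $N$, such that

$$s_i<s_j\ \Longrightarrow\ z_i>z_j\quad(i,j\in N),\qquad z^Ts'_N\le z^Ts_N\quad\forall s'\in D.\tag{14}$$

Suppose $s$ is undominated. Then it maximizes $\sum_k\sigma_k(s')$ over $s'\in D$ subject to $\sigma_k(s')\ge\sigma_k(s)$ for all $k$. The $\sigma_k$ are concave and polyhedral. Linear programming duality therefore gives weights $\mu_k\ge1$ such that $s$ maximizes $\sum_k\mu_k\sigma_k$ over $D$.

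Consequently, the second condition in (14) holds for some $z=\sum_k\mu_kz^k$, where $z^k$ is a supergradient of $\sigma_k$ at $s$. Each $z^k$ is a convex combination of indicator vectors of sets of $k$ smallest components. In particular $z^p=e$, so $z>0$. If $s_i<s_j$, then $z_i^k\ge z_j^k$ for all $k$, with strict inequality for $k=|\{l\in N:s_l\le s_i\}|$. This proves (14).

Conversely, suppose (14) holds. Number $N$ so that $z_1\ge\dots\ge z_p>z_{p+1}:=0$. Then $s_1\le\dots\le s_p$. If $s'\in D$ and $\sigma_k(s')\ge\sigma_k(s)$ for all $k$, summation by parts gives

$$z^Ts'_N\ge\sum_k(z_k-z_{k+1})\,\sigma_k(s')\ge\sum_k(z_k-z_{k+1})\,\sigma_k(s)=z^Ts_N.$$

By (14), equality holds throughout. Put $\sigma_0:=0$. Then $\sigma_k(s')=\sigma_k(s)$ for $k=0$, for $k=p$, and whenever $s_k<s_{k+1}$. Between consecutive such indices, $\sigma_k(s)$ is affine in $k$ and $\sigma_k(s')$ is convex in $k$. So $\sigma_k(s')\le\sigma_k(s)$ for all $k$, and the claim follows.

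(a) Let $s^0$ be a cluster point, and take $\Upsilon$ as in Lemma 1 with $s^\epsilon\to s^0$. For small $\epsilon\in\Upsilon$, the vector $z=x_N^\epsilon$ satisfies (14) at $s^0$. This follows from the strict monotonicity of $g$ and from (2) with $\Delta^\epsilon=0$.

(b) Consider the strictly decreasing maps from nonempty finite sets of positive rationals into the positive rationals. List them as $\gamma_1,\gamma_2,\dots$, each appearing infinitely often. Recursively choose $t_k\ge k$ large and $\nu_k>0$ small, so that the points

$$(t_ku,\ \nu_k\gamma_k(u)),\qquad u\in\operatorname{dom}\gamma_k,$$

lie in $[k,\infty)\times(0,1/k]$, strictly to the right of and below all earlier points. Linear interpolation gives a function $g$, and hence a kernel. By construction, for any strictly decreasing $\gamma:(0,\infty)\to(0,\infty)$ there is a subsequence along which

$$g(t_ku)/\nu_k\to\gamma(u)\qquad\text{for every rational }u>0.\tag{15}$$

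Let $s\in E$, with $z$ as in (14). By the first condition in (14), there is such a $\gamma$, possibly discontinuous, that satisfies

$$\gamma(u)>z_j\ \text{ for }0<u<s_j,\qquad\gamma(u)<z_j\ \text{ for }u>s_j,\qquad j\in N.$$

Apply Lemma 1 to $\epsilon=1/t_k$ along the subsequence in (15), obtaining a limit $s^0$. By (2) and (14),

$$\sum_{j\in N}(s_j-s_j^0)\,(x_j^\epsilon/\nu_k-z_j)\le0.\tag{16}$$

If $s_j^0<s_j$, choose a rational $u$ strictly between them. For large $k$ we have $x_j^\epsilon/\nu_k\ge g(t_ku)/\nu_k>z_j$, so the $j$th term of (16) is positive. If $s_j^0>s_j$, the term is positive by the same argument with the inequalities reversed. Hence (16) forces $s^0=s$.

The assertions about $\Pi$ follow because $s^\epsilon$ is bounded, so $\Pi$ is the intersection of the supports of its cluster points. ∎

Suppose $b^\epsilon=b$, the set $S$ is nonempty and bounded, and (P) has a positive feasible point. Then (A) holds for every kernel, and Proposition 4 shows that the reduced costs converge for every kernel if and only if $E$ is a single point. For a kernel violating (C3), Propositions 1 and 4 give $K_0\subseteq\Pi\subseteq K^*$. We do not have a formula for $\Pi$ for each individual kernel in this class.
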